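# Nonpredictive Information Determines the Cache Entropy of Transformers for Full-Support *n*-gram Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can represent every *n*-gram language model (LM), but existing constructions leave open how much they must store to do so. We determine the optimal growth rate of the entropy of their unordered, append-only key–value cache. We consider full-support *n*-gram LMs, stationary full-support Markov text, and order-invariant attention with exact summation. When any constant depth is allowed, the optimal trade-off between cache rate and loss equals that of finite stochastic automata charged for their *nonpredictive information*. On i.i.d. text, this gives a closed formula for exact representation, and Shannon's rate–distortion function for approximating trigram LMs. Depth is essential: for one 4-gram LM on uniform text, the optimal rate with $L$ layers is $\log_2 5+2^{-\Theta(L)}$. Finally, with $K$ distinct keys per head and a total of $W$ value coordinates of $b$ bits each, the longest context on which a fixed non-bigram LM can be represented is $\Theta(KW(b+\log W))$, provided $W(b+\log W)$ exceeds a constant.

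## 1 Introduction

The representational capacity of transformer LMs is usually established by construction. Svete and Cotterell (2024) represent any *n*-gram LM with $n-1$ heads, with $n-1$ layers, or with one head and very long numbers. They suggest that logarithmically many bits per position are optimal, because positions have to be told apart. That reasoning does not rule out a deep transformer that reaches the same distribution in another way. We therefore ask: What is the least amount of information that a transformer must accumulate to represent an *n*-gram LM?

An *n*-gram LM forgets at every step, whereas attention only adds to its cache. These additions can be undone: the cache and the current symbol determine the previous cache. Forgetting must therefore be paid for by cache growth.

Our main result is that the lower bound arising from this observation can be approached arbitrarily closely, even though no layer can consult its own cache when deciding what to write. For full-support LMs and Markov text, this determines the entire trade-off between cache growth and loss (Theorem 3.1), with closed forms on i.i.d. text (Corollary 3.2). Approaching the optimum can require unboundedly many layers, however many heads are available (Theorem 4.1). We also determine, up to constant factors, the context length that a given key and value precision supports (Theorem 5.1).

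## 2 Preliminaries

Logarithms are binary and $[N]=\{1,\dots,N\}$. We write $H$ for entropy and $I$ for mutual information. Permutations of finite sets act on the right.

### 2.1 *n*-gram LMs and Text

Fix an alphabet $\Sigma$ and an *n*-gram LM $p$ with $n\ge2$. Inputs are padded with $n-1$ BOS symbols. Throughout, $p$ has **full support**: every next-symbol distribution on $\Sigma\cup\{\mathrm{EOS}\}$ is positive. We call $p$ **non-bigram** if $p(\cdot\mid s)$, for $s\in\Sigma^{n-1}$, is not a function of the last symbol of $s$.

A model is **exact up to length $T$** if its next-symbol distributions agree with those of $p$ on all prefixes of length at most $T$. It is **weakly equivalent** to $p$ if it gives every string the same probability. This is the same as being exact at all lengths (Lemma B.2).

The **text** $(Y_t)$ is a stationary Markov chain of order $n-1$ over $\Sigma$ with positive transition probabilities. Examples are uniform text and the stationary text that $p$ generates when EOS is suppressed. The **history** is $S_t=Y_{t-n+2}\cdots Y_t$.

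Write $s\equiv s'$ if $p(\cdot\mid sw)=p(\cdot\mid s'w)$ for every *nonempty* string $w$. Let $X_t$ be the class of $S_t$. It is the part of the history that later predictions need. The pair $(X_{t-1},Y_t)$ determines both $X_t$ and $p(\cdot\mid S_t)$.

### 2.2 Transformer LMs and Their Caches

A **transformer** has finitely many layers and heads. A head computes a query, a key and a value from the layer input at each position. At position $t$ it outputs $\sum_{j\le t}\alpha_jv_j$, where $\alpha$ is obtained by normalizing the query–key scores. The normalization must commute with permutations of the scores, as softmax, sparsemax and averaging hardmax do.

Scoring functions, positional encodings and position-wise maps are arbitrary. Position-wise maps may depend on $t$, and the last one outputs a positive next-symbol distribution. All our lower bounds hold in this generality.

A transformer is **standard** if it has one averaging hard attention head per layer, dot-product scores, linear query, key and value maps, and ReLU MLPs. Its input must concatenate a one-hot symbol encoding with a bounded positional encoding.

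**Definition 2.1.** The **cache** $C_t$ lists, for every head and key vector, the number of positions $j\le t$ with that key and the sum of their values. The **rate** and **loss** of a transformer $\mathcal T$ reading $Y_1Y_2\cdots$ are

$$
\rho=\limsup_{T\to\infty}\frac{H(C_T)}T,\qquad
\lambda=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(p(\cdot\mid Y_1\cdots Y_t)\,\|\,p_{\mathcal T}(\cdot\mid Y_1\cdots Y_t)\big).
$$

**An aside about the cache.** The multiset of key–value pairs of each head determines $C_t$. In our standard constructions every value is zero or one-hot, so the converse also holds. The optimal rates in §3 and §4 are thus the same under either definition.

We count everything that attention has been given. An implementation could evict entries that will never be read again, but eviction is an operation outside the architecture. The append-only cache is what constrains width and precision in §5.

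### 2.3 Finite Memories

**Definition 2.2.** A **memory** consists of a finite state set $\mathcal M$, an update

$$M_t=F(M_{t-1},Y_t,U_t),$$

and positive predictions $g(M_{t-1},Y_t)$. The noise variables $U_t$ are uniform on $[d]$ and independent of each other and of the text. We fix a closed communicating class $\mathcal R$ of the chain $(S_t,M_t)$, use its stationary law, and discard memory states that do not occur in it. The **nonpredictive information** (Still et al., 2012) and the loss of the memory are

$$
\Phi=I(Y_t;M_t)-I(Y_t;M_{t-1}),\qquad
\Lambda=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid S_t)\,\|\,g(M_{t-1},Y_t)\big).
$$

## 3 The Optimal Cache Rate

This section shows that transformers and finite memories face the same trade-off.

**Theorem 3.1.** *Let $p$ be a full-support n-gram LM, let the text be as in §2.1, and let $\varepsilon>0$.*

1. *For every transformer there is a memory with $\Phi\le\rho+\varepsilon$ and $\Lambda\le\lambda+\varepsilon$. If the transformer is weakly equivalent to $p$, we can take $\Lambda=0$.*
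2. *For every memory there is a standard transformer with $\rho\le\Phi+\varepsilon$ and $\lambda\le\Lambda+\varepsilon$. If $\Lambda=0$, we can take it weakly equivalent to $p$.*

*Proof intuition.* For the first part, restart the transformer periodically and regard its cache as a memory.

For the second, we rewrite $B$ steps of the memory as permutations of a finite set. Roughly a $2^{-B\Phi}$ fraction of its points are valid starting points. Lower layers track the product of the permutations at almost no cost in entropy, and so follow every point at once. Every $B$ steps, a higher layer scans a fixed list of points and records the index of the first one currently at a valid start. This costs about $B\Phi$ bits. See Appendix B. ∎

The optimization over memories can be solved in several cases.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1:*

*(a) On i.i.d. text, the infimum of the rates of transformers weakly equivalent to $p$ is $I(Y_t;X_t)$. It is positive if $p$ is non-bigram.*

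*(b) On i.i.d. text, for $n=3$ and $D>0$, the infimum of the rates of transformers with loss at most $D$ is*

$$
R(D)=\inf\big\{I(Y;\Gamma):\ \mathbb E\,\mathrm{KL}\big(p(\cdot\mid YY')\,\|\,\Gamma(Y')\big)\le D\big\}.
$$

*Here $Y$ and $Y'$ are text symbols, $\Gamma$ is a finitely valued random table of predictions, and $Y'$ is independent of $(Y,\Gamma)$.*

*(c) If $n\ge3$ and the distributions $p(\cdot\mid s)$, $s\in\Sigma^{n-1}$, are pairwise distinct, every weakly equivalent transformer has rate equal to the entropy rate of the text.*

The function in (b) is Shannon's rate–distortion function, which causal source codes generally do not attain (Neuhoff and Gilbert, 1982). A transformer can approach it without delay because its cache need not retain earlier reconstructions.

## 4 The Role of Depth

Heads and layers are interchangeable for representing an *n*-gram LM. The following example shows that this fails for representing it with a small cache.

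Let $\Sigma=\mathbb Z_5\times A_5$, where the alternating group $A_5$ acts on $\mathbb Z_5$. Write $y_t=(u_t,\sigma_t)$ and $z_t=u_{t-1}\cdot\sigma_t$. Choose five distinct positive distributions $\pi_z$ and define a 4-gram LM by

$$p(\cdot\mid y_{t-1}y_ty_{t+1})=\pi_{z_t}.$$

Padded histories receive arbitrary positive distributions. Here $X_t=(u_t,z_t)$. On uniform text, $z_t$ is independent of $Y_t$, so $I(Y_t;X_t)=\log5$. Storing the text would cost $\log300$ bits per symbol.

**Theorem 4.1.** *For this LM on uniform text, let $\rho_L$ be the infimum of the rates of weakly equivalent transformers with at most $L$ layers. There are constants $c,C>0$ such that, for all $L\ge1$,*

$$\log5+\frac{2^{-8L}}{120}\ \le\ \rho_L\ \le\ \log5+C\,2^{-cL}.$$

*Proof intuition.* At a rate near $\log5$, the transformer must apply $\sigma_t$ to the stored $u_{t-1}$ while leaving almost no trace of $\sigma_t$. Its cache updates then nearly realize the action of $A_5$. But they generate a solvable group of derived length at most $L$, and a commutator word of length $4^L$ exposes the difference. See Appendix C. ∎

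## 5 Space Complexity at Finite Precision

We now turn from entropy to worst-case resources. Let $T^*(K,W,b)$ be the largest $T$ for which some transformer is exact up to length $T$ and satisfies the following on those prefixes:

- Each head draws its keys from a fixed set of $K$ vectors.
- The value dimensions of all heads in all layers sum to at most $W$.
- Value entries lie in $\{0,\dots,2^b-1\}$. This covers any $b$-bit fixed-point format after shifting and scaling.

**Theorem 5.1.** *Let $p$ be a full-support non-bigram n-gram LM, and let $K,W,b\ge1$ satisfy $W(b+\log W)\ge18n|\Sigma|$. Then*

$$T^*(K,W,b)=\Theta\big(KW(b+\log W)\big),$$

*with constants depending only on $p$. One layer with one hard attention head attains this order.*

*Proof intuition.* Exactness forces exponentially many caches, and counting them bounds $T$. Conversely, we give a block of positions a common key and choose values whose sum identifies all of its symbols. See Appendix D. ∎

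**Corollary 5.2.** *Let $p$ be full-support and non-bigram. If an $L$-layer transformer is exact up to length $T$, the inputs of some layer take $\Omega(T/(L\log 2L))$ distinct values on those prefixes. They therefore need $\log T-O(\log 2L)$ bits, whatever the number of heads or the number format.*

For fixed-size transformers, this proves the optimality of logarithmic precision suggested by Svete and Cotterell (2024, §5.1).

## 6 Discussion and Related Work

**Lower bounds for local dependencies.** Li and Cotterell (2025, 2026) show that fixed-precision global attention cannot recognize simple suffix languages. Nowak et al. (2026) describe transformers as cascades of accumulators and show that order-dependent rounding changes this conclusion. Rajaraman et al. (2024) prove a one-layer size bound for estimating *n*-gram statistics in context, which is a different task. Theorem 5.1 is quantitative and tight, and it allows any depth and any positional encoding.

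**Cache compression.** Haverbeck et al. (2026) and Kim (2026) study the compression of a given model's cache. Magarshak (2026) bounds cache entropy from above by text entropy. We optimize over all transformers for a given distribution. Corollary 3.2 shows that the text entropy is unavoidable for some LMs and avoidable for others. We know of no earlier determination of this optimum.

**Reversibility.** The cost of forgetting goes back to Landauer (1961) and Bennett (1973). The closest precursor of our lower bounds is MacKay et al. (2018), who show that a reversible RNN that repeats its previous input must store its whole input. Corollary 3.2(c) is their argument applied to the cache. Nayak (1999) uses entropy growth against quantum automata, and Still et al. (2012) relate nonpredictive information to dissipation. Our main addition is achievability under the layer structure of a transformer, together with its cost in depth.

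**Borrowed techniques.** Lemma B.5 is a form of bits-back and enumerative coding (Hinton and van Camp, 1993; Duda, 2009). Selecting from a shared list is rejection sampling, as in Harsha et al. (2010). Lemma B.4 resembles Hall's (1934) collection process. Liu et al. (2023) earlier used attention counts to track solvable groups. The commutator words of Appendix C follow Barrington (1989).

## 7 Conclusion

For full-support *n*-gram LMs on Markov text, the optimal growth of an append-only cache equals the least nonpredictive information of a finite memory. Transformers can approach this value, but may need more and more layers to do so. For the context length supported at a given precision, one layer is already optimal up to constant factors.

## Limitations

Our constructions are existence proofs. Their depth and parameter counts grow very quickly as $\varepsilon\to0$, and we do not charge for compressing the cache. Outside the cases of Corollary 3.2, the optimum is an infimum over memories of unbounded size, and we give no algorithm for evaluating it.

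We assume full support and exact summation inside attention. The bounds do not limit implementations that evict entries or exploit the order of rounding. We make no claims about learning.

## A Modelling Assumptions

| Result | LM (full support) | Text | Construction |
|---|---|---|---|
| Theorem 3.1 | any *n*-gram LM | stationary, full-support Markov | standard; depth depends on the memory and $\varepsilon$ |
| Theorem 4.1 | one 4-gram LM | uniform | standard, once $L$ exceeds a constant |
| Theorem 5.1 | non-bigram | worst case | one hard head; joint symbol–position encoding |

## B Proofs: The Optimal Cache Rate

### B.1 Caches Are Reversible

Given abelian groups $A^1,\dots,A^L$, call a map of their product **triangular** if it has the form

$$(c^1,\dots,c^L)\mapsto\big(c^\ell+\varphi^\ell(c^1,\dots,c^{\ell-1})\big)_{\ell\in[L]}.$$

**Lemma B.1.** *For an $L$-layer transformer there are triangular maps $f_{t,a}$ with $C_t=f_{t,y_t}(C_{t-1})$, and the prediction at $t$ is a function of $(t,C_{t-1},y_t)$. Triangular maps form a group of bijections of derived length at most $L$.*

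*Proof.* The cache of layer $\ell$ lies in the abelian group $A^\ell$ of finitely supported functions from (head, key) pairs to (integer, vector) pairs. Equal keys receive equal weights, and these weights depend only on the query and the key counts. The output of layer $\ell$ at position $t$ is therefore determined by $t$, its input there and $C^\ell_{t-1}$.

By induction, the input of layer $\ell$ is a function of $t$, $y_t$ and $C^1_{t-1},\dots,C^{\ell-1}_{t-1}$. That input determines what is added to $C^\ell_{t-1}$. Setting $\varphi^\ell=0$ on arguments that never occur defines $f_{t,a}$. The same induction gives the claim about predictions.

Triangular maps are closed under composition. They are inverted one coordinate at a time, and the inverse is triangular. Let $G_\ell$ be the subgroup fixing the first $\ell$ coordinates. On $G_{\ell-1}$, the assignment $f\mapsto\varphi^\ell$ is a homomorphism into an abelian group, with kernel $G_\ell$. Since $G_L$ is trivial, the derived length is at most $L$. ∎

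In particular, $H(C_t\mid Y_t)=H(C_{t-1}\mid Y_t)$, so

$$H(C_t)-H(C_{t-1})=I(Y_t;C_t)-I(Y_t;C_{t-1}).\tag{1}$$

The last term vanishes on i.i.d. text. The initial cache $C_0$ is constant.

**Lemma B.2.** *A transformer is weakly equivalent to $p$ if and only if it is exact at all lengths. If it is exact up to length $T$, then $C_t$ determines $X_t$ for $n-1\le t\le T-n$.*

*Proof.* Exactness clearly implies weak equivalence. Conversely, assume weak equivalence. The LM $p$ terminates almost surely, because its EOS probabilities are bounded below. The transformer's product of conditionals along a prefix is at least the total probability of the strings extending it, which is its prefix probability under $p$. Summed over $\Sigma^t$, both quantities equal $1-\sum_{|y|<t}p(y)$. They therefore agree term by term, and taking ratios gives exactness.

Two prefixes of length $t$ with the same cache receive the same predictions after every common nonempty continuation. Continuations of length at most $n$ suffice to test $\equiv$. ∎

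We also need two facts about memories. Since $M_t$ is a function of $(M_{t-1},Y_t,U_t)$, stationarity gives

$$H(M_{t-1},U_t\mid M_t,Y_t)=\log d+H(M_{t-1},Y_t)-H(M_t,Y_t)=\log d+\Phi.\tag{2}$$

Moreover, the chain rule and data processing give

$$I(M_t;S_t)\le I(M_t;Y_t)+I(M_{t-1};S_{t-1}\mid Y_t)=\Phi+I(M_{t-1};S_{t-1}).$$

The equality uses that $Y_t$ is independent of $M_{t-1}$ given $S_{t-1}$. By stationarity, $\Phi\ge0$.

### B.2 From Transformers to Memories

*Proof of Theorem 3.1, part 1.* Fix $N>2n+1$. We define a memory with $d=1$ whose state has three components:

- A phase $j\in\{0,\dots,N-1\}$, incremented modulo $N$.
- The transformer's cache after reading the last $j$ symbols as a fresh input.
- Those of the last $n-1$ symbols whose phases lie in $[-n,n]$ modulo $N$.

The state is a function of the phase and a bounded window of text. The pairs $(S_t,M_t)$ that occur therefore form one closed communicating class. Its stationary phase is uniform and independent of the text.

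At position $j\in[N]$ of a period, the memory uses the transformer's prediction if $j\ge n-1$. Otherwise the third component and the current symbol give the history, and it predicts exactly. Thus $\Lambda$ is at most the transformer's average loss over its first $N$ positions. It is zero under weak equivalence.

Given $(M_t,Y_t)$, Lemma B.1 recovers the previous cache except at a restart. The third component loses one symbol at each of $2n+1$ phases. By (2),

$$\Phi\le\frac{H(C_{N-1})+(2n+1)\log|\Sigma|}{N}.$$

Taking $N$ large proves the claim. ∎

### B.3 Computing within Segments

Divide the positions into **segments** $((i-1)N,iN]$. Each position has an **offset** $j\in[N]$. We use two kinds of layers:

- A **counting layer** writes a bit and returns the number of ones written so far in the segment.
- A **recording layer** writes nothing or an item from a finite set. It returns all items written so far in the segment, with their offsets.

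What is written may be any function of the offset, the current symbol and the results of lower counting and recording layers.

One further recording layer, the **opening layer**, uses segments shifted $n-1$ positions to the left. It records the $n-1$ symbols before each ordinary segment and that segment's first $B$ symbols, where $B+n-1\le N$. We use it only to predict exactly at offsets up to $B$. Padding positions write only in this layer.

**Lemma B.3.** *A finite stack of such layers, followed by any positive prediction computed from their results, the offset and the current symbol, is realized by a standard transformer with one extra layer. Its rate is at most*

$$\big(H_{\rm seg}+(B+n-1)\log|\Sigma|\big)/N,$$

*where $H_{\rm seg}$ is the joint entropy of the final counts and records of one segment, excluding the opening layer.*

*Proof.* The positional encoding contains a one-hot offset and the unit vector $\big(\sqrt{1/(i+1)},\sqrt{1-1/(i+1)}\big)$ for segment $i\ge0$, as in Svete and Cotterell (2024). It contains a second such vector for the shifted segment. With one of these vectors as both query and key, hard attention averages over the current segment.

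Counting layers use their bit as the value. Recording layers use zero or a one-hot encoding of the pair (offset, item). The average and the offset determine the required result.

Apart from the unit vectors, all coordinates take finitely many values. ReLU MLPs can therefore compute each layer's values and the final logits, while residual connections retain earlier results. The extra layer prepares the first values.

The cache consists of the summaries of completed segments and a remainder with boundedly many possibilities. Stationarity and subadditivity of entropy give the rate. ∎

**Lemma B.4.** *Let $G$ be a nontrivial finite group, and let $g_j\in G$ be a function of the offset $j$ and the symbol there. With $L$ counting layers and one recording layer, every position $j$ can compute $\Pi_j=g_1\cdots g_j$ and $\Pi_{j-1}$. These layers contribute at most*

$$L\log(N+1)+N(2+\log|G|)(1-1/|G|)^{L/2}$$

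*to $H_{\rm seg}$.*

*Proof.* Put $g^0_j=g_j$. Given the random sequence $g^{\ell-1}$, let $h_\ell\ne1$ be the nonidentity element with the largest expected number of occurrences in a segment. Layer $\ell$ counts its occurrences. Let $c^\ell_j$ be the count up to offset $j$, with $c_0^\ell=0$. Position $j$ knows $c_j^\ell$ and its own bit, so it can compute

$$g^\ell_j=h_\ell^{\,c^\ell_{j-1}}\;g^{\ell-1}_j\;h_\ell^{-c^\ell_j}.$$

The products telescope, giving

$$\Pi_j=(g^L_1\cdots g^L_j)\,h_L^{c^L_j}\cdots h_1^{c^1_j}.$$

The last layer records the nonidentity elements $g^L_j$. This determines $\Pi_j$, and $\Pi_{j-1}=\Pi_jg_j^{-1}$.

Layer $\ell$ replaces each occurrence of $h_\ell$ by the identity and every other element by a conjugate. The expected number of nonidentity elements is thus multiplied by at most $1-1/|G|$. With $\alpha_j=\Pr(g^L_j\ne1)$, we obtain $\sum_j\alpha_j\le N(1-1/|G|)^L$.

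The binary entropy of $\alpha$ is at most $2\sqrt\alpha$, so $H(g^L_j)\le(2+\log|G|)\sqrt{\alpha_j}$. Summing and using concavity gives the second term. Each count contributes at most $\log(N+1)$. ∎

### B.4 Running a Memory with Permutations

Fix a memory and $\varepsilon>0$. Constants below may depend on both, and on $p$ and the text.

**Lemma B.5.** *For every $B$ there is a finite set $\Omega$ with*

$$|\Omega|\le d^B\,2^{B(\Phi+\varepsilon)}(B+1)^{O(1)},$$

*together with permutations $\sigma_{j,a}$ for $j\in[B]$ and $a\in\Sigma$, a labelling of $\Omega$ by memory states for each time $0,\dots,B$, and distinct starting points $\omega(m,\mathbf u)$ for $m\in\mathcal M$ and $\mathbf u\in[d]^B$. Certain triples (step, point, symbol) are marked as overflows, and the following hold.*

1. *Start at $\omega(m,\mathbf u)$ and apply $\sigma_{1,Y_1},\sigma_{2,Y_2},\dots$. The labels follow the memory started at $m$ with noise $\mathbf u$, up to and including the point from which the first overflow occurs.*
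2. *If $(S_0,m)\in\mathcal R$ and $\mathbf u$ is uniform and independent of the text, an overflow has probability at most $\delta_B$, where $\delta_B\to0$.*

*Proof.* Define

$$\kappa(m,a,u)=1\big/\Pr\big(M_{t-1}=m,\ U_t=u\ \big|\ Y_t=a,\ M_t=F(m,a,u)\big).$$

This is finite by full support and is at least 1. For all $a$ and $m'$,

$$\sum_{(m,u):\,F(m,a,u)=m'}\frac1{\kappa(m,a,u)}\le1.\tag{3}$$

By (2), the stationary mean of $\log\kappa$ is $\log d+\Phi$.

Let $Z_j$ be the set of products of $j$ values of $\kappa$ that do not exceed $d^j2^{B(\Phi+\varepsilon)}$. Then $Z_0=\{1\}$ and $|Z_j|\le(B+1)^{|\mathcal M||\Sigma|d}$. Put

$$\Omega_j=\{(m,z,i,\mathbf u):\ m\in\mathcal M,\ z\in Z_j,\ i\in[\lfloor z\rfloor],\ \mathbf u\in[d]^{B-j}\}.$$

The label of a point is $m$, and $\omega(m,\mathbf u)=(m,1,1,\mathbf u)$. Each $\Omega_j$ satisfies the size bound. Identify them all with subsets of one set $\Omega$ of size $\max_j|\Omega_j|$.

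Consider $(m,z,i,u\mathbf u')\in\Omega_{j-1}$, and let $z'=z\kappa(m,a,u)$. This point overflows on $a$ if $z'\notin Z_j$. Otherwise we send it to a point $(F(m,a,u),z',i',\mathbf u')\in\Omega_j$.

For fixed $a$, the indices $i'$ can be chosen to make this map injective. Indeed, the number of points with target $(m',z',\cdot,\mathbf u')$ is at most

$$\sum_{(m,u):\,F(m,a,u)=m'}\left\lfloor\frac{z'}{\kappa(m,a,u)}\right\rfloor\le\lfloor z'\rfloor$$

by (3). Extend the injection to a permutation $\sigma_{j,a}$ of $\Omega$. Points outside $\Omega_{j-1}$ receive arbitrary labels and count as overflowing. This proves the first claim.

An overflow occurs exactly when some partial sum of $\log\kappa-\log d$, over at most $B$ steps, exceeds $B(\Phi+\varepsilon)$. By the ergodic theorem for finite irreducible chains, the $j$th partial sum is $j\Phi+o(j)$ almost surely. Since $\Phi\ge0$, the largest of the first $B$ partial sums is $B\Phi+o(B)$. There are finitely many initial pairs, so the second claim follows. ∎

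### B.5 From Memories to Transformers

*Proof of Theorem 3.1, part 2.* We choose $B\ge n$ large, then the number $L$ of counting layers, and finally a large multiple $N$ of $B$. Divide each segment into blocks of length $B$. The opening layer handles the first block.

Every history $s$ occurs in $\mathcal R$, since the text has full support. Choose $m(s)$ with $(s,m(s))\in\mathcal R$.

**The layers.**

1. Record the last $n-1$ symbols of every block.

2. At the $j$th position of a block, associate the permutation $\sigma_{j,a}$ with symbol $a$. Use Lemma B.4 with $G=\mathrm{Sym}(\Omega)$ to track their product $\Pi$ from the start of the segment. If $G$ is trivial, omit this step.

3. For each block after the first, fix an ordering $\xi_1,\xi_2,\dots$ of $\Omega$. At the position just before the block, the history $s$ and the product $\Pi_*$ are known. Record the least $J$ such that
$$\xi_J\Pi_*\in\{\omega(m(s),\mathbf u):\mathbf u\in[d]^B\}.$$
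At every offset $j$ in the block, the point $\xi_J\Pi_{j-1}$ is now available. These points form a run of Lemma B.5.

4. Record a flag whenever this point overflows on the current symbol.

5. If the block so far contains a flag, record the point's label and the current symbol.

If there is no flag, predict by applying $g$ to the label and the current symbol. Otherwise take the label recorded at the first flag and advance it through the recorded symbols preceding the current one, using noise value 1. Then apply $g$.

In both cases, the memory state used forms a pair in $\mathcal R$ with the true preceding history. If $\Lambda=0$, then $g(m,a)=p(\cdot\mid sa)$ for all $(s,m)\in\mathcal R$ and all $a$. The transformer is then exact on every input, for every choice of orderings.

**Choosing the orderings.** Fix a block and first take its ordering uniformly at random. Conditional on the entire text, the selected noise $\mathbf u$ is uniform, and

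$$\mathbb EJ=\frac{|\Omega|+1}{d^B+1}\le\frac{|\Omega|}{d^B}.$$

The overflow probability is therefore at most $\delta_B$. Losses per step are bounded, and the memory's expected average loss over $B$ steps tends to $\Lambda$ from every initial pair in $\mathcal R$. For large $B$, the expected average loss in the block is thus at most $\Lambda+\varepsilon$.

Now condition on the ordering and average only over the text. By Markov's inequality, the three conditions

$$\mathbb EJ\le B|\Omega|/d^B,\qquad\Pr(\text{overflow})\le\sqrt{\delta_B},\qquad\text{expected average loss}\le\Lambda+2\varepsilon$$

fail for at most the fractions $1/B$, $\sqrt{\delta_B}$ and $(\Lambda+\varepsilon)/(\Lambda+2\varepsilon)$ of orderings. For large $B$ these sum to less than 1, independently of $N$ and the block. Fix an ordering satisfying all three, and reuse it for the same block of every segment. Then $\lambda\le\Lambda+2\varepsilon$.

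**The entropy.** A positive integer variable has entropy at most $\log(e\,\mathbb EJ)$. Step 3 therefore contributes at most $B(\Phi+\varepsilon)+O(\log B)$ per block. Step 1 contributes $O(1)$ per block. The records of steps 4 and 5 are empty unless an overflow occurs, so they contribute at most $1+O(B\sqrt{\delta_B})=o(B)$.

Choose $B$ so that these terms total at most $B(\Phi+2\varepsilon)$. This fixes $G$. Choose $L$ and then $N$ so that step 2 and the opening layer contribute at most $\varepsilon N$ per segment. Lemma B.3 gives $\rho\le\Phi+3\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

### B.6 Closed Forms

*Proof of Corollary 3.2.* (a) By (1) and Lemma B.2, $H(C_t)-H(C_{t-1})\ge I(Y_t;X_t)$ for $t\ge n-1$. Conversely, $M_t=X_t$ is a memory with $d=1$, $\Lambda=0$ and $\Phi=I(Y_t;X_t)$, so Theorem 3.1 applies.

If this $\Phi$ is zero, (2) shows that every symbol acts injectively on the classes. A word of length $n-1$ also acts as a constant map. There is then only one class, so $p(\cdot\mid s)$ depends only on the last symbol of $s$.

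(b) The function $R$ is finite and nonincreasing. It is convex by mixing channels, and hence continuous on $(0,\infty)$. Let $D_t$ be the expected loss at position $t$. The cache $C_t$ determines the table mapping $Y_{t+1}$ to the next prediction, and $Y_{t+1}$ is independent of $(Y_t,C_t)$. By (1),

$$H(C_T)=\sum_{t=1}^T I(Y_t;C_t)\ge\sum_{t=1}^T R(D_{t+1})\ge T\,R\Big(\frac1T\sum_{t=1}^TD_{t+1}\Big).$$

If $\lambda\le D$, this gives $\rho\ge R(D)$.

Conversely, take a nearly optimal channel $Y\to\Gamma$ at a distortion slightly below $D$, and perturb it to have rational probabilities. Applying it to $Y_t$ with fresh noise defines a memory $M_t=\Gamma_t$ with $\Phi=I(Y;\Gamma)$. Theorem 3.1 and continuity give the upper bound.

(c) Here $X_t$ determines $Y_t$. By Lemmas B.1 and B.2, $C_t$ determines $Y_t$ and then $C_{t-1}$, for all $t\ge n-1$. Thus $C_T$ determines $Y_{n-1}\cdots Y_T$. It is also a function of the text, so $H(C_T)=H(Y_1\cdots Y_T)-O(1)$. ∎

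## C Proofs: Depth

*Proof of Theorem 4.1.* **Lower bound.** Fix $t\ge4$. Since $C_t$ determines $u_t$, (1) gives

$$H(C_t)-H(C_{t-1})=\log5+\delta,\qquad\delta=I(\sigma_t;C_t\mid u_t).$$

Choose $u$ with $I(\sigma_t;C_t\mid u_t=u)\le\delta$. Write $f_\sigma=f_{t,(u,\sigma)}$. Let $\mu$ be the law of $C_{t-1}$, and let $\nu$ be the average of the 60 laws $f_\sigma\mu$. Then $\mathrm{KL}(f_\sigma\mu\,\|\,\nu)\le60\delta$ for every $\sigma$.

Put $F_\sigma=f_1^{-1}\circ f_\sigma$. Bijections preserve total variation distance, so Pinsker's inequality gives

$$\mathrm{TV}(F_\sigma^{\pm1}\mu,\mu)\le\eta:=2\sqrt{30\delta}.\tag{4}$$

Each cache $c$ in the support of $\mu$ determines $u_{t-1}$, which we denote by $\bar u(c)$. Suppose that $c$ and $c'=F_\sigma(c)$ both lie in the support. The cache $f_1(c')=f_\sigma(c)$ determines $z_t$, so

$$\bar u(c')=\bar u(c)\cdot\sigma.\tag{5}$$

Every element of $A_5$ is a commutator of two elements of $A_5$ (Ore, 1951). Expand a 5-cycle as a commutator, expand its arguments in turn, and continue for $L$ levels. This gives a word of length $4^L$ that evaluates to the 5-cycle and lies in the $L$th derived subgroup of the free group on its letters. Substituting $F_\sigma$ for each letter $\sigma$, and applying the letters from left to right, gives the identity by Lemma B.1.

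Apply the word to $c\sim\mu$. By (4), the law after $i$ letters is within $i\eta$ of $\mu$. The trajectory therefore leaves the support with probability at most $\sum_{i\le4^L}i\eta\le16^L\eta$.

If this were below 1, some trajectory would stay in the support. It would return to $c$, while (5) would move $\bar u(c)$ by a 5-cycle, a contradiction. Hence $\eta\ge16^{-L}$ and $\delta\ge2^{-8L}/120$. Summing over $t$ proves the bound.

**Upper bound.** Let $\tau\in A_5$ be the translation $x\mapsto x+1$. Apply Lemma B.4 to $G=A_5\times A_5$, with components indexed by $e\in\{0,1\}$. Component $e$ of $g_j$ is $\tau^{u_j}$ if $j\equiv e\pmod2$, and $\sigma_j$ otherwise.

At offset $j$, with $e\equiv j\pmod 2$, record $\xi_j=0\cdot(\Pi^e_{j-1})^{-1}\in\mathbb Z_5$. This costs at most $\log5$ bits. Moreover,

$$\xi_j\cdot\Pi^e_{j+1}=0\cdot\tau^{u_j}\sigma_{j+1}=z_{j+1}.$$

Position $j+2$ knows both $\xi_j$ and $\Pi_{j+1}$, so it predicts exactly. The opening layer, with $B=2$, handles the first two offsets.

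With $L'$ counting layers the depth is $L'+O(1)$. Letting $N\to\infty$, the infimum of the rates is at most

$$\log5+(2+\log3600)(1-1/3600)^{L'/2}.$$

For the finitely many smaller depths, use the one-layer construction of Svete and Cotterell (2024, Theorem 3.1), whose rate is at most $\log300$, and enlarge $C$. ∎

## D Proofs: Finite Precision

Use uniform text, and let $\gamma=I(Y_t;X_t)$. It is positive by Corollary 3.2(a). If a transformer is exact up to length $T\ge4n$, then (1) and Lemma B.2 give

$$H(C_{T-n})\ge\gamma(T-2n)\ge\gamma T/2.\tag{6}$$

Smaller $T$ are absorbed into the constants.

*Proof of Theorem 5.1.* **Upper bound on $T^*$.** Consider a head with value dimension $D\ge1$, and subtract its constant initial cache. What remains is described by $D+1\le2D$ tuples of $K$ nonnegative integers, each with sum at most $2^bT$. The number of possibilities for one tuple is

$$\binom{2^bT+K}{K}\le\big(2^be(1+T/K)\big)^K.$$

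With (6), this gives

$$\gamma T/2\le2WK\big(b+2+\log(1+T/K)\big).$$

For $x=T/(KW)$, it follows that $x\le(4/\gamma)\big(b+2+\log W+\log(1+x)\big)$. Hence $x=O(b+\log W)$.

**Construction.** We need many vectors in $\{0,\dots,2^b-1\}^W$ with pairwise distinct subset sums. Powers of two in each coordinate give $Wb$ such vectors.

The coin-weighing theorem (Lindström, 1965; Cantor and Mills, 1966) states that, for every $k\ge1$, there are $k2^{k-1}$ vectors in $\{0,1\}^{2^k-1}$ with pairwise distinct subset sums. Taking $k=\lfloor\log(W+1)\rfloor$ gives at least $W\log W/8$ vectors. The larger of the two families has size $V\ge W(b+\log W)/9$.

Let $B=\lfloor V/(2|\Sigma|)\rfloor\ge n$, and divide $KB$ positions into $K$ blocks of length $B$. Assign a different vector of the family to each pair $(t\bmod2B,y_t)$, and use it as the value. Positions in block $i$ have key $(i,i^2)$ and query $(2i-1,-1)$. Padding positions have the key of block 1 and value zero. All of these can be placed in the input encoding.

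The score $(2i-1)i'-i'^2$ is largest exactly for $i'\in\{i-1,i\}$. Hard attention therefore averages over the current and previous blocks. The position gives the number of terms, so the sum is known. These blocks occupy distinct residues modulo $2B$, so the sum determines all their symbols, and with them the history.

The final map has finitely many inputs and is computed by a ReLU MLP. Thus

$$T^*\ge KB\ge\frac{KW(b+\log W)}{36|\Sigma|}.\qquad∎$$

*Proof of Corollary 5.2.* Suppose that the inputs of each layer take at most $V$ values. Here any positional information used to compute keys and values is counted as part of the layer input, as in Svete and Cotterell (2024). The cache is then determined by $L$ multisets, each of at most $T$ elements from a set of size $V$. By (6),

$$\gamma T/2\le LV\log\big(e(1+T/V)\big).$$

For $x=T/(LV)$, this gives $x\le(2/\gamma)\big(2+\log L+\log(1+x)\big)$. Hence $x=O(\log2L)$, and $V=\Omega(T/(L\log2L))$. ∎
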